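# A Short Derivation of the Efficient Influence Function for Discrete-Time Survival Mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and van der Laan (2012) obtained the efficient influence function of the mediation formula for a right-censored, discrete-time survival outcome with time-dependent mediators. We give a short proof of their theorem in the same setting: discrete mediators, arbitrary baseline covariates, a locally saturated model, and their four positivity conditions. The proof uses one identity twice. The first use expresses the change in the parameter exactly, and the second shows that the integrand in this expression is continuous. No conditional distribution is differentiated and no score is decomposed. The argument covers every submodel that is differentiable in quadratic mean, with positivity assumed only at its base point. It also shortens the proof of the three robustness properties.

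## 1 Introduction

When a mediator is measured repeatedly during a survival study, its history stops at the failure time. Zheng and van der Laan (2012), henceforth ZvdL, defined natural direct and indirect effects in this setting through the stochastic interventions of Didelez, Dawid, and Geneletti (2006). Both effects are contrasts of a single mediation formula. The central result of ZvdL, on which their efficient estimators rest, is the efficient influence function (EIF) of this formula. It is their Theorem 4, and their Theorem 2 is the case without censoring. For a mediator measured once, see Tchetgen Tchetgen and Shpitser (2012).

ZvdL split the tangent space into orthogonal subspaces, differentiate a product of conditional probabilities under unspecified regularity conditions, and match three groups of terms with inner products. Later work writes such influence functions as sums of weighted residuals of sequential regressions, in the manner of Bang and Robins (2005). See Zheng and van der Laan (2017), Zhou (2022), Wang et al. (2025), and Ou, He, and Nabi (2026), the last of whom also proceed by decomposing the score.

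The formula can be found quickly by treating the data as discrete (Kennedy, 2022) or by differentiating towards a point mass (Balkus, Testa, and Hejazi, 2026). With continuous covariates, these calculations leave differentiability along regular submodels to be checked. General results are available for that purpose. Luedtke (2024) applies a chain rule to primitives whose differentiability is proved separately. Chen, Kennedy, and Balakrishnan (2026), building on Luedtke and Chung (2024), deduce it from Neyman orthogonality. Their hypotheses include differentiability of the nuisance functions along a dense family of submodels and a Lipschitz bound on the parameter.

Our proof needs no derivative of a nuisance function. The closest earlier work is Chernozhukov, Newey, Singh, and Syrgkanis (2026). Equation (6) below is an instance of their recursion for Riesz representers, and (8) is a case of their mixed bias identity. Similar telescoping appears in Kakade and Langford (2002). What we add is to leave a free multiplier in the one-step identity behind (8). Taking this multiplier to be the sign of a regression error gives continuity, and continuity is all that is needed to pass from (8) to the derivative. None of the cited results is assumed.

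Section 2 sets out the data structure and the parameter. Section 3 states the main theorem and the robustness lemma, and Section 4 discusses the simplification. Proofs are in the appendices. The main proof, in Appendix A2, is independent of Section 2.2 and Appendix A1.

## 2 The Mediation Formula

### 2.1 Data structure and notation

We observe $O=(W,A,(Z_t,dN_t,dA_{C,t}:t=1,\dots,\tau))$, in this time order. Here $W$ is a vector of baseline covariates, $A$ is a treatment and $Z_t$ is a discrete mediator. The variables $dN_t$ and $dA_{C,t}$ indicate failure and censoring at visit $t$. Let $R_t$ indicate that neither occurred before visit $t$. When $R_t=0$, the variables of visit $t$ are degenerate, and any term containing the factor $R_t$ is zero. We write $\mathbf Z_t=(Z_1,\dots,Z_t)$ and $Pf=\int f\,dP$.

For a distribution $P$ and a treatment level $b$, let $g_A(b\mid W)=P(A=b\mid W)$ and

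$$
\begin{aligned}
g_t^b&=P(Z_t=z_t\mid W,A=b,\mathbf Z_{t-1}=\mathbf z_{t-1},R_t=1),\\
s_t^b&=P(dN_t=0\mid W,A=b,\mathbf Z_t=\mathbf z_t,R_t=1),\\
c_t^b&=P(dA_{C,t}=0\mid W,A=b,\mathbf Z_t=\mathbf z_t,R_t=1,dN_t=0).
\end{aligned}
$$

In ZvdL these are $g_Z$, $1-Q_{dN}$ and $1-g_C$. Their products over visits $1,\dots,t$ are denoted by $G_t^b$, $S_t^b$ and $C_t^b$, with empty products equal to 1. Arguments that are not summed over are evaluated at the observed data. By the chain rule,

$$
P(A=b,\,R_t=1,\,\mathbf Z_t=\mathbf z_t\mid W)=g_A(b\mid W)\,G_t^b\,S_{t-1}^b\,C_{t-1}^b. \tag{1}
$$

Fix treatment levels $a,a'$ and a time $t_0\le\tau$. The mediation formula is

$$
\Psi(P)=P\sum_{\mathbf z_{t_0}}G_{t_0}^{a'}S_{t_0}^{a}.
$$

It can be computed backwards in time. Put

$$
v_{t_0+1}=1,\qquad u_t=s_t^a\,v_{t+1},\qquad v_t=\sum_{z_t}g_t^{a'}u_t. \tag{2}
$$

Then $v_t=\sum_{z_t,\dots,z_{t_0}}\prod_{k=t}^{t_0}g_k^{a'}s_k^a$ and $\Psi(P)=Pv_1$. The conditional mediation formula of ZvdL is $\phi_t=S_{t-1}^a v_t$.

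The positivity conditions require, for some $\delta>0$, all $t\le t_0$ and all $b$:

- **P1.** $g_A(b\mid W)>\delta$.
- **P2.** $g_t^a>\delta$.
- **P3.** $s_t^{a'}>\delta$.
- **P4.** $c_t^b>\delta$.

When they hold, we use versions of the conditional probabilities that satisfy them everywhere. For other distributions, any versions may be used.

### 2.2 Identification of the mediation formula

For completeness, we recall the causal meaning of $\Psi$. In a structural equation model with the above time order, consider three interventions, each of which prevents censoring.

1. Setting $A=a'$ produces the process $(Z',dN')$. Let $\gamma_t$ be the distribution of $Z'_t$ given $W$, $\mathbf Z'_{t-1}$ and survival through $t-1$ under this intervention.
2. Setting $A=a$ and the mediators to $\mathbf z$ produces $dN^{\mathbf z}$.
3. Setting $A=a$ and drawing each mediator from $\gamma_t$, evaluated at the current history, produces mediators $Z^*$ and a failure time $T^*$.

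**Theorem 1** (ZvdL, Theorems 1 and 3). *Suppose the data generating distribution $P_0$ satisfies P1–P4 and, for all $t$ and $\mathbf z$:*

- **I1.** $(Z',dN')\perp A$ *given* $W$.
- **I2.** $(Z'_k,dN'_k)_{k>t}\perp dA_{C,t}$ *given* $W,\ A=a',\ \mathbf Z_t,\ R_t=1,\ dN_t=0$.
- **I3.** $dN^{\mathbf z}\perp A$ *given* $W$.
- **I4.** $(dN^{\mathbf z}_k)_{k\ge t}\perp Z_t$ *given* $W,\ A=a,\ \mathbf Z_{t-1}=\mathbf z_{t-1},\ R_t=1$.
- **I5.** $(dN^{\mathbf z}_k)_{k>t}\perp dA_{C,t}$ *given* $W,\ A=a,\ \mathbf Z_t=\mathbf z_t,\ R_t=1,\ dN_t=0$.
- **I6.** $(dN^{\mathbf z}_k)_{k\ge t}\perp Z^*_t$ *given* $W,\ \mathbf Z^*_{t-1}=\mathbf z_{t-1},\ T^*\ge t$.

*Then $\Pr(T^*>t_0)=\Psi(P_0)$.*

## 3 Efficient Influence Function of the Mediation Formula

Let $\mathcal M$ be a locally saturated model, so that its tangent space at $P$ is $L_0^2(P)$. Define the weights

$$
\omega_t=\frac{I(A=a')\,R_t}{g_A(a'\mid W)\,C_{t-1}^{a'}\,S_{t-1}^{a'}},\qquad
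\beta_t=\frac{I(A=a)\,R_t}{g_A(a\mid W)\,C_{t-1}^{a}}\,\frac{G_t^{a'}}{G_t^{a}}.
$$

**Theorem 2** (ZvdL, Theorems 2 and 4). *Suppose $P\in\mathcal M$ satisfies P1–P4, and let*

$$
D^*=-\sum_{t=1}^{t_0}\beta_t\,v_{t+1}\{dN_t-(1-s_t^a)\}+\sum_{t=1}^{t_0}\omega_t(\phi_{t+1}-\phi_t)+\phi_1-\Psi(P). \tag{3}
$$

*For every submodel $P_\varepsilon$ that is differentiable in quadratic mean at $P$, with score $\xi$,*

$$
\frac{d}{d\varepsilon}\Psi(P_\varepsilon)\Big|_{\varepsilon=0}=P[D^*\xi].
$$

*Moreover, $D^*$ is bounded and has mean zero. Hence it is the EIF of $\Psi$ at $P$.*

Expression (3) is equation (26) of ZvdL, term by term. The uncensored case is $c_t^b\equiv1$, and the EIFs of the natural direct and indirect effects follow by subtraction. A remark after the proof treats continuous mediators.

To state the robustness properties, view (3) as an estimating function $D^*(Q_{dN},g,\phi,\psi)$. Here $Q_{dN}$ and $g=(g_A,g_Z,g_C)$ are working values, and $\psi$ replaces $\Psi(P)$. For $t\le t_0$, $\phi_t$ may be any bounded function of $(W,\mathbf Z_{t-1})$, while $\phi_{t_0+1}=S_{t_0}^a$. A subscript 0 marks a value under $P_0$.

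**Lemma 1** (ZvdL, Lemmas 1 and 2). *Suppose $P_0$ satisfies P1–P4 and the working values make each summand of (3) well defined and $P_0$-integrable. Then $P_0D^*(Q_{dN},g,\phi,\Psi(P_0))=0$ under any one of these conditions:*

- **R1.** $Q_{dN}=Q_{dN,0}$ *and* $\phi=\phi_0$.
- **R2.** $Q_{dN}=Q_{dN,0}$, $g_A=g_{A,0}$ *and* $g_C=g_{C,0}$.
- **R3.** $g=g_0$, *and $\phi$ is the conditional mediation formula computed from* $(g_{Z,0},Q_{dN})$.

## 4 Summary and Discussion

The proof of Theorem 2 holds the weights fixed at $P$ and lets only the regressions move along the submodel. The change in $\Psi$ is then exactly $(P_\varepsilon-P)D_\varepsilon$ for a uniformly bounded function $D_\varepsilon$. The factor $P_\varepsilon-P$ already supplies the order $\varepsilon$, so it is enough to show that $D_\varepsilon\to D^*$. That convergence comes from the same identity as the exact formula.

This removes the tangent subspaces, the product rule, the differentiation under the integral and the inner product calculations of the original proof. Compared with the general route through orthogonality, it removes the differentiability of the nuisance functions and the extension from a dense set of scores. Since no denominator moves, positivity need not be maintained along the submodel. The only calculation specific to survival data is the cancellation of the weights against (1).

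The influence function, the identification result and the robustness conditions are those of ZvdL. As in their paper, time is discrete, and we make no claim about continuous time.

## Appendix A1

### Proof of Theorem 1

This is the sequential randomization argument of Robins (1986) in condensed form. All probabilities are conditional on $W$.

Let $F$ be an event, and let $E_0\supseteq\dots\supseteq E_n$ be events with $E_0$ certain and $E_n\subseteq F$. Suppose each step $i$ is either *forced*, meaning $F\cap E_{i-1}\subseteq E_i$, or *randomized*, meaning $E_i\perp F$ given $E_{i-1}$. Passing from $\Pr(F\cap E_{i-1})$ to $\Pr(F\cap E_i)$ multiplies by 1 in the first case and by $\Pr(E_i\mid E_{i-1})$ in the second. Therefore

$$
\Pr(E_n)=\Pr(F)\prod_{i\text{ randomized}}\Pr(E_i\mid E_{i-1}). \tag{4}
$$

We apply (4) three times. Each time, the $E_i$ reveal, one variable after another, a history with mediators $\mathbf z$, no failure and no censoring. The structural equations make the revealed variables agree with their counterparts in $F$, so only the unrevealed part of $F$ matters for independence.

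First, follow the observed data in arm $a'$ up to $Z_t$, with $F=\{\mathbf Z'_t=\mathbf z_t,\ dN'_k=0\text{ for }k<t\}$. The treatment and censoring steps are randomized by I1–I2, and the others are forced. Comparing (4) with (1) gives $\Pr(F)=G_t^{a'}S_{t-1}^{a'}$. By P3, $\gamma_t=g_t^{a'}$ wherever $G_{t-1}^{a'}>0$. Hence $\prod_{t\le t_0}\gamma_t=G_{t_0}^{a'}$.

Second, follow the observed data in arm $a$ up to $dN_{t_0}$, with $F=\{dN_k^{\mathbf z}=0\text{ for }k\le t_0\}$. The survival steps are forced, and the others are randomized by I3–I5. The same comparison gives $\Pr(F)=S_{t_0}^a$.

Third, keep this $F$ and follow the stochastic intervention. The mediator steps are randomized by I6 and the survival steps are forced, so

$$
\Pr(\mathbf Z^*_{t_0}=\mathbf z_{t_0},\,T^*>t_0)=S_{t_0}^a\,G_{t_0}^{a'}.
$$

Sum over $\mathbf z_{t_0}$ and average over $W$. ∎

## Appendix A2

### Proof of Theorem 2

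Let $m=2t_0$, and list the terms of (3) in time order:

| $j$ | history $L_j$ | stratum | weight $H_j$ | regression $V_j$ | factor $J_j$ |
|---|---|---|---|---|---|
| $0$ | empty | everyone | $1$ | $\Psi(P)$ | $1$ |
| $2t-1$ | $(W,\mathbf Z_{t-1})$ | $A=a',\ R_t=1$ | $\omega_tS_{t-1}^a$ | $v_t$ | $1$ |
| $2t$ | $(W,\mathbf Z_t)$ | $A=a,\ R_t=1$ | $\beta_t$ | $u_t$ | $1-dN_t$ |

Put $V_{m+1}=1$, $H_{m+1}=0$ and $r_j=J_jV_{j+1}-V_j$. Since $\phi_{t+1}-\phi_t=S_{t-1}^a(u_t-v_t)$, expression (3) reads

$$
D^*=\sum_{j=0}^mH_jr_j.
$$

We have $|r_j|\le1$, and P1–P4 give $0\le H_j\le M$ for a constant $M$.

Let $\tilde P$ be any distribution of $O$, with regressions $\tilde V_j$ and residuals $\tilde r_j$. The weights $H_j$ will always be those of $P$.

**Two properties of the weights.** By (2), $\tilde V_j$ is the conditional mean of $J_j\tilde V_{j+1}$ under $\tilde P$, given $L_j$ and the $j$th stratum. Also, $H_j$ is a function of $L_j$ times the indicator of that stratum. Thus, for bounded $h=h(L_j)$,

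$$
\tilde P[H_jh\,\tilde r_j]=0,\qquad\text{and in particular}\qquad P[H_jh\,r_j]=0. \tag{5}
$$

So $D^*$ is bounded and has mean zero.

Next, for $0\le j<m$ and bounded $f=f(L_{j+1})$,

$$
P[H_jJ_jf]=P[H_{j+1}f]. \tag{6}
$$

To see this, cancel the denominators of the weights against (1). For $j=2t-1$, both sides equal $P\sum_{\mathbf z_t}G_t^{a'}S_{t-1}^af$. For $j=2t$, both sides equal $P\sum_{\mathbf z_t}G_t^{a'}S_t^af$: on the left $1-dN_t$ averages to $s_t^a$, and on the right $z_{t+1}$ sums out. For $j=0$, both sides equal $Pf$.

**The identity.** Let $e_j=\tilde V_j-V_j$, so that $e_0=\Psi(\tilde P)-\Psi(P)$ and $e_{m+1}=0$. Because $r_j-\tilde r_j=e_j-J_je_{j+1}$, the two equations in (5) give

$$
\boxed{\,P[H_jh\,e_j]-P[H_jJ_jh\,e_{j+1}]=(\tilde P-P)[H_jh\,\tilde r_j].\,} \tag{7}
$$

**Take $h=1$.** Sum (7) over $j$. By (6), the left side telescopes to $e_0$, so

$$
\Psi(\tilde P)-\Psi(P)=(\tilde P-P)\tilde D,\qquad \tilde D=\sum_{j=0}^mH_j\tilde r_j,\qquad |\tilde D|\le(m+1)M. \tag{8}
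$$

**Take $h=\operatorname{sign}(e_j)$.** Let $d_j=P[H_j|e_j|]$, and write $\|\nu\|=\sup_{|f|\le1}|\nu f|$ for a signed measure $\nu$. By (7) and (6),

$$
d_j\le d_{j+1}+M\|\tilde P-P\|.
$$

Since $d_{m+1}=0$, this gives $d_j\le(m+1-j)M\|\tilde P-P\|$. Using (6) once more,

$$
P|\tilde D-D^*|\le\sum_{j=0}^m(d_j+d_{j+1})\le(m+1)^2M\|\tilde P-P\|. \tag{9}
$$

**Pass to the limit.** Let $\tilde P=P_\varepsilon$, with density $p_\varepsilon$, and write $D_\varepsilon$ for $\tilde D$. Differentiability in quadratic mean says that $(\sqrt{p_\varepsilon}-\sqrt p)/\varepsilon\to\tfrac12\xi\sqrt p$ in $L^2$. Multiplying by $\sqrt{p_\varepsilon}+\sqrt p$ and applying the Cauchy–Schwarz inequality gives $\|(P_\varepsilon-P)/\varepsilon-\xi P\|\to0$. Therefore, by (8),

$$
\frac{\Psi(P_\varepsilon)-\Psi(P)}{\varepsilon}=P[D_\varepsilon\xi]+o(1).
$$

The functions $D_\varepsilon$ are uniformly bounded, and by (9) they converge to $D^*$ in $P$-probability. Dominated convergence gives the limit $P[D^*\xi]$. Thus $D^*$ is a gradient. It lies in the tangent space $L_0^2(P)$, so it is the EIF. ∎

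**Remark (continuous mediators).** Suppose the $g_t^b$ are densities with respect to a fixed measure, sums are read as integrals, and P1–P4 hold. Discreteness was used only to bound $\beta_t$. The theorem and its proof therefore stand unchanged if the ratios $g_t^{a'}/g_t^a$ are bounded.

Without that bound, the derivative formula still holds along paths $dP_\varepsilon=(1+\varepsilon\xi_\varepsilon)\,dP$ with $|\xi_\varepsilon|\le B$ and $\xi_\varepsilon\to\xi$ pointwise. These include the product fluctuations of ZvdL with bounded component scores. Indeed, (6) gives $PH_j\le1$, so (5), (7) and the equality in (8) remain valid, and (9) holds with $B|\varepsilon|$ in place of $M\|\tilde P-P\|$. The difference quotient is then $P[D_\varepsilon\xi_\varepsilon]\to P[D^*\xi]$. So $D^*$ is the EIF relative to these paths whenever it has finite variance.

### Proof of Lemma 1

Under R1 or R2 the hazard is correct, so each term of the first sum in (3) has conditional mean zero.

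Under R1, each $\phi_{t+1}-\phi_t$ has mean zero given $W$, $\mathbf Z_{t-1}$, $A=a'$ and $R_t=1$. Also $P_0\phi_1=\Psi(P_0)$, which proves the claim.

Under R2, the weights $\omega_t$ are correct. Let $k_t=P_0\sum_{\mathbf z_t}G_{t,0}^{a'}\,\phi_{t+1}$. By (1), $P_0[\omega_t(\phi_{t+1}-\phi_t)]=k_t-k_{t-1}$. The second sum in (3) therefore has mean $k_{t_0}-k_0=\Psi(P_0)-P_0\phi_1$, which cancels the mean of the remaining terms.

Under R3, let $\tilde P$ be $P_0$ with its hazard replaced by $Q_{dN}$, and apply (8) with $P=P_0$. Since $\tilde P\tilde D=0$ by (5),

$$
P_0\big[\tilde D+\Psi(\tilde P)-\Psi(P_0)\big]=0.
$$

The integrand differs from the estimating function only in the weights attached to the mediator residuals $\tilde u_t-\tilde v_t$. Since $g_Z=g_{Z,0}$, these residuals are conditionally centered under $P_0$. They contribute mean zero with either choice of weights. ∎
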